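# How Much Does Reachability Help? Tight Regret Bounds for Stochastic Contextual MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy and Mansour (2023) studied stochastic contextual MDPs in which every policy visits every state with probability at least $p_{min}$. They asked how the optimal regret depends on $p_{min}$, the number of states $S$ and the horizon $H$. We answer this question in all three of their settings, up to logarithmic factors and after polynomially many episodes. With $A$ actions, $T$ episodes and function classes of size $N$, the minimax regret for unknown context-dependent dynamics is
$$\widetilde\Theta\Big(\sqrt{\big(HS+\kappa\min\{1,A\kappa\}S^2+H^2\min\{S,1/p_{min}\}\big)AT\log N}\Big),$$
where $\kappa=1-Mp_{min}$ and $M$ is the width of a layer. In particular, reachability lowers the cost of learning the dynamics below its unrestricted minimax value, by a factor of up to $\sqrt H$. The upper bounds are attained in polynomial time with offline regression oracles. The lower bounds hold for every algorithm.

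## 1 Introduction

A contextual Markov decision process (CMDP) describes repeated interaction with an environment that depends on side information, such as the profile of a user (Hallak et al. 2015). Each episode begins with a context, which determines the rewards and the dynamics. Contexts rarely repeat, so the learner generalizes between them through function classes.

Levy and Mansour (2023) obtained $\sqrt T$ regret from offline regression under *minimum reachability*: every policy visits every state with probability at least $p=p_{min}$. Their upper bounds grow linearly in $1/p$. Their lower bound, $\widetilde\Omega(\sqrt{HSAT\log N})$, does not involve $p$. They left the gap in $S$, $H$ and $p$ as an open question. Later work removed the assumption, but did not determine what can be achieved when it holds.

**Our contributions.** Let each layer have $M$ states, so that $p\le 1/M$. Define
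$$\kappa=1-Mp,\qquad \psi=\kappa\min\{1,A\kappa\},\qquad W=\min\{S,1/p\},$$
$$\mathsf R=\sqrt{(HS+\psi S^2)AT\log N}.$$
Here $\kappa$ is the probability mass of a layer that the assumption leaves unconstrained. We prove the following rates, up to logarithmic factors and under the conditions of Corollary 8.1.

| Dynamics | Upper bound of Levy and Mansour | Minimax regret |
|---|---|---|
| Known | $(H+1/p)S\sqrt{AT\log N}$ | $\mathsf R$ |
| Unknown, context-independent | the above plus $H^{3/2}S\sqrt{AT}$ | $\mathsf R+H\sqrt{SAT}$ |
| Unknown, context-dependent | $(H+1/p)HS^{3/2}\sqrt{AT\log N}$ | $\mathsf R+H\sqrt{WAT\log N}$ |

These rates have three consequences.

1. Without reachability, learning the dynamics costs $\widetilde\Theta(H\sqrt{SAT\log N})$ (Levy et al. 2026b). Reachability starts to help at $p\approx1/S$, and from there $1/p$ takes the place of the number of states.
2. This gain needs a function class. For tabular dynamics, the cost $H\sqrt{SAT}$ remains for every $p<1/M$.
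3. For known dynamics, the lower bound of Levy and Mansour is tight only when $\kappa\lesssim\max\{1/M,1/\sqrt{MA}\}$. At $p=1/(2M)$, the true regret is already larger by a factor of $\sqrt{S/H}$.

### 1.1 Related Work

**Contextual reinforcement learning.** Levy et al. (2024) replaced reachability by an eluder condition. Qian et al. (2024) and Levy et al. (2026a) need neither. The closest work is Levy et al. (2026b), whose upper bound in our setting is $\widetilde O(S\sqrt{HAT\log|\mathcal G|}+H\sqrt{SAT\log|\mathcal P|})$. They show that the second term is tight for unrestricted dynamics. Our first term is smaller by a factor of order at least $\sqrt H$. Our second term is below their lower bound whenever $p\gg 1/S$. Like these works, we fit context-dependent dynamics by log loss, where Levy and Mansour used least squares.

**Counterfactual optimism.** Recomputing past policies on the current context is due to Xu and Zeevi (2020), and Levy and Mansour extended it to CMDPs. Evaluating those policies under the latest dynamics estimate is from Levy et al. (2026a). Measuring error by the Hellinger distance of trajectories follows Foster et al. (2021) and Levy et al. (2026b).

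**Variance and coverage.** Variance bonuses and the total variance argument are standard in tabular MDPs (Azar et al. 2017). Zanette and Brunskill (2018) obtained improved horizon dependence for MDPs that are in fact bandits. With general function classes, small variance alone does not give small regret (Jia et al. 2024). The sum of maximal occupancies, which we bound in Lemma 3.1, is a form of the coverability of Xie et al. (2023).

**Lower bounds.** Splitting the episodes among independent contexts goes back to Agarwal et al. (2012). Trees leading to good and bad states appear in Domingues et al. (2021), and Levy et al. (2026b) carried that construction over to CMDPs. Our constructions must also keep every state occupied under every policy.

**Paper organization.** Section 2 gives the model. Sections 3–5 treat the three settings, and Section 6 states the lower bounds. Section 7 weakens the assumption, and Section 8 discusses tightness. Full proofs are in Appendices A–D.

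## 2 Preliminaries and Notations

**MDP.** We write $S$ and $A$ both for the state and action sets and for their sizes. The known layers are $S_0=\{s_0\},S_1,\dots,S_{H-1},S_H=\{s_H\}$, and each transition advances one layer. As in the lower bound of Levy and Mansour, each inner layer has $M$ states, so $S=M(H-1)+2$. We assume $A,M\ge2$ and $H\ge3$. Rewards lie in $[0,1]$. Sums over states omit $s_H$, and $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$.

**Occupancy measure.** Policies are Markov and may be stochastic. Let $q^\pi(s,a)=q(s,a|\pi,P)$ and $q^\pi(s)$ be the visit probabilities of $\pi$. Let $\mu(s)=\mu(s|P)=\max_\pi q^\pi(s)$, which is computable by dynamic programming. If $U(s_H)=0$, telescoping gives
$$\sum_{s,a}q^\pi(s,a)\big(U(s)-PU(s,a)\big)=U(s_0).\tag{1}$$

**CMDP and learning goal.** A context $c$ from a finite set determines dynamics $P_\star^c$ and mean rewards $f_\star(c,\cdot,\cdot)$. In round $t$ the learner sees $c_t\sim\mathcal D$, plays a policy $\pi_t^{c_t}$ and observes the trajectory. The contexts are i.i.d. and $\mathcal D$ is unknown. Let $\mathrm{reg}_t(c)$ be the optimal value in context $c$ minus the value of $\pi_t^c$. Then $\mathrm{Regret}_T=\sum_{t\le T}\mathrm{reg}_t(c_t)$.

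**Minimum reachability.** Dynamics are *$p$-reachable* if $q^\pi(s)\ge p$ for every policy, state and context. The true dynamics are $p$-reachable for a known $p\in[0,1/M]$.

**Function approximation.** The learner has a finite class $\mathcal G$ of functions $(c,a)\mapsto[0,1]$, with $f_\star(\cdot,s,\cdot)\in\mathcal G$ for each $s$. In Section 5 it also has a finite class $\mathcal P\ni P_\star$ of $p$-reachable dynamics. Requiring reachability of all members does not affect the minimax regret, since the other members can be discarded.

**Hellinger distance.** Let $D^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$, and recall that $2D^2\le \mathrm{KL}$. Write $\mathrm{sd}$ for standard deviation. If the values of $V$ lie in an interval of length $R$, then
$$|PV-QV|\le2\sqrt2\,\mathrm{sd}_P(V)D+2RD^2,\qquad|\mathrm{sd}_P(V)-\mathrm{sd}_Q(V)|\le\sqrt2RD.\tag{2}$$
If $0\le V\le R$, then
$$\big|\sqrt{PV}-\sqrt{QV}\big|\le\sqrt{2R}\,D.\tag{3}$$
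For the first inequality, integrate $V-PV$ against $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$. The other two follow from the triangle inequality in $\ell_2$.

For dynamics $P$ and $\hat P$, let $D(s,a)$ be the distance between their transitions at $(s,a)$. Let $D(\pi)$ be the distance between their laws of state-action trajectories under $\pi$. Let $q,\hat q,\tilde q$ be the occupancies of $\pi$ under $P$, $\hat P$ and the substochastic kernel $\sqrt{P\hat P}$. Then
$$D^2(\pi)=\sum_{s,a}\tilde q(s,a)D^2(s,a),\qquad (q+\hat q-2\tilde q)(s,a)\le2D^2(\pi),\qquad\tilde q\le\sqrt{q\hat q}.\tag{4}$$
Indeed, the kernel loses a fraction $D^2(s,a)$ of its mass at $(s,a)$, and the mass that reaches $s_H$ is $1-D^2(\pi)$. For the inequalities, sum over trajectory prefixes ending in $(s,a)$, and use data processing and Cauchy–Schwarz respectively.

The notation $\widetilde O,\widetilde\Theta$ hides factors polylogarithmic in $S,A,T,1/\delta$.

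## 3 Known Context-Dependent Dynamics

**Algorithm outline.** One template serves all three settings. Its reward bonus at a state is proportional to a weight $w(s)$, which estimates how much probability a policy can send there. Put
$$\Lambda=3(H+\psi S),\qquad L=3S\ln(8S|\mathcal G|/\delta),\qquad\beta=\sqrt{TL/(A\Lambda)}.$$

> **Algorithm 1.** Inputs: an initialization length $t_0$, and rules for the estimates $\hat P_t$, the weights $w^c$ and a dynamics bonus $b'\ge0$.
>
> In rounds $t\le t_0$, play uniformly at random. In each round $t>t_0$:
>
> 1. Compute $\hat P_t$, and fit $\hat f_t\in\mathcal G^S$ to the past rewards by least squares.
> 2. Observe $c=c_t$. For $k=t_0+1,\dots,t$, compute
> $$\hat n(s,a)=\sum_{i<k}q(s,a|\pi_i^c,\hat P_k^c),\qquad b(s,a)=\min\{1,\beta w^c(s)/\hat n(s,a)\}.$$
> Then, starting from $\hat V(s_H)=0$, compute for $s\in S_h$
> $$\hat Q(s,a)=\min\{H-h,\ \hat f_k(c,s,a)+b(s,a)+b'(s,a)+\hat P^c_k\hat V(s,a)\}$$
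> and $\hat V(s)=\max_a\hat Q(s,a)$. Let $\pi_k^c$ be greedy for $\hat Q$.
> 3. Play $\pi_t^c$.

A ratio with denominator zero is read as $\infty$. Ties are broken by a fixed rule, so the history determines $\pi^c_t$ for every $c$. Each round makes one call per oracle and takes time polynomial in $S,A,T$. For known dynamics we take $t_0=0$, $\hat P_t=P_\star$, $w^c=\mu(\cdot|P^c_\star)$ and $b'=0$.

**Analysis outline.** We fix a round $t>t_0$ and a context $c$, and often drop them from the notation.

- $P$ and $f$ are the true dynamics and mean rewards.
- $\pi^\star$ is a deterministic optimal policy, with value function $V^\star$.
- $q^\star$ and $q_t$ are the true occupancies of $\pi^\star$ and $\pi_t^c$.
- $n=n_t=\sum_{i<t}q_i$ and $e=|\hat f_t-f|$.
- $\sigma(s,a)$ and $u(s,a)$ are the standard deviations of $V^\star$ and $\hat V-V^\star$ under $P(\cdot|s,a)$.
- $\hat\sigma(s,a)$ is the standard deviation of $\hat V$ under $\hat P_t(\cdot|s,a)$.

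**Step 1:** reachability limits how far a policy can steer.

**Lemma 3.1.** For $p$-reachable dynamics, $\sum_s\mu(s)\le\Lambda$.

**Step 2:** reachability limits the variance summed over all state-action pairs.

**Lemma 3.2.** Every policy satisfies $\langle q^\pi,\sigma^2\rangle\le2H^2$. Moreover, $\sum_{s,a}\sigma^2(s,a)\le2H^2AW$.

**Step 3:** reduce the regret to one-step errors. The algorithm need not be optimistic in each context, so we allow errors of both signs.

**Lemma 3.3.** Let $\rho=\hat f_t-f+b+b'+(\hat P_t-P)\hat V$. Suppose that $x,y\ge0$ satisfy, at every pair,
$$\rho\ge-x-\frac{u^2}{8H},\qquad\min\{\rho,H\}\le y+\frac{u^2}{8H}.$$
Then $\mathrm{reg}_t(c)\le2\langle q^\star,x\rangle+2\langle q_t,y\rangle$.

**Step 4:** sum the reward errors. Define
$$\mathcal E_t(c)=\sum_{(s,a):\ n/2\le\hat n\le2n}\big[q^\star(e-b)_++q_t(e+b)\big](s,a),\qquad\xi(c)=\sum_s\big(q^\star(s)-w^c(s)\big)_+,$$
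and let $\mathsf R_\delta=\sqrt{\Lambda ATL}\,\ln(1+T)$. If $\beta<1$ then $HT\le\sqrt{\Lambda ATL}$, and all our upper bounds are trivial. We therefore assume $\beta\ge1$.

**Lemma 3.4.** With probability at least $1-\delta/8$, the following holds. If $\sum_sw^c(s)\le4\Lambda$ for all $c$, then
$$\sum_{t>t_0}\mathbb E_c\,\mathcal E_t(c)\le O(\mathsf R_\delta)+T\,\mathbb E_c\,\xi(c).$$

**Theorem 3.5 (regret bound).** For known dynamics and every $T$, with probability at least $1-\delta$,
$$\mathrm{Regret}_T=O(\mathsf R_\delta)=\widetilde O\Big(\sqrt{(HS+\psi S^2)AT\log(|\mathcal G|/\delta)}\Big).$$

## 4 Unknown Context-Independent Dynamics

Here all contexts share the same unknown dynamics, no dynamics class is given, and $p>0$.

**Algorithm overview.** Let $\iota=C\ln(SAT/\delta)$ for a large absolute constant $C$. Let $v_t(s,a)$ be the number of actual visits before round $t$, and let $\hat P_t$ be the empirical dynamics, arbitrary at unvisited pairs. Run Algorithm 1 with
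$$t_0=\Big\lceil\frac{128HMA\iota}{p^2}\Big\rceil,\qquad w=2\mu(\cdot|\hat P_{t_0+1}),\qquad b'=\hat\sigma\sqrt{\frac{\iota}{v_t}}+\frac{39HM\iota}{v_t}.$$

**Analysis overview.** After initialization, all occupancies are known within a factor of two, so Lemma 3.4 covers every pair. Bernstein's inequality is needed only for most contexts, which avoids a union bound over value functions.

**Theorem 4.1 (regret bound).** With probability at least $1-\delta$,
$$\mathrm{Regret}_T=O(\mathsf R_\delta)+\widetilde O\big(H\sqrt{SAT}+HSA/p^2\big).$$

## 5 Unknown Context-Dependent Dynamics

**Algorithm outline.** Let $\hat P_t\in\mathcal P$ maximize the likelihood of the past transitions. Put $L'=\ln(8|\mathcal P|/\delta)$ and $\tau=\sqrt{TL'/(AW)}$.

- If $p<1/S$, take $t_0=0$ and $w\equiv1$.
- If $p\ge1/S$, take $t_0=\lceil2\tau A/p\rceil$ and $w^c=2\mu(\cdot|\hat P^c_{t_0+1})$.

Call a pair *explored* if $\hat n\ge\tau$. On explored pairs, set
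$$b'=\eta\hat\sigma^2,\qquad\text{where }\eta=\frac{\tau}{48H\hat n}.$$
On the other pairs, set $b'=H$.

**Analysis outline.** Reachability enters the dynamics term twice. It lets uniform play explore all pairs in $O(\tau AW)$ rounds. Through Lemma 3.2, it also bounds the total variance bonus.

Let $B_t(c)=\sum_{i<t}D^2(\pi_i^c)$, where the distances compare $\hat P_t^c$ with $P^c_\star$.

**Lemma 5.1.** With probability at least $1-\delta/8$, we have $\mathbb E_cB_t(c)\le L'$ for all $t$.

**Lemma 5.2.** Suppose $B_t(c)\le\tau/32$. Then explored pairs satisfy $n/2\le\hat n\le2n$, the other pairs satisfy $n<2\tau$, and
$$\sum_{(s,a)\text{ explored}}\hat n(s,a)D^2(s,a)\le\tfrac43B_t(c).$$

**Theorem 5.3 (regret bound).** For every $T$ and $p\in[0,1/M]$, with probability at least $1-\delta$,
$$\mathrm{Regret}_T=O\Big(\mathsf R_\delta+H\sqrt{\min\{S,1/p\}\,AT\ln(8|\mathcal P|/\delta)}\;\ln(1+T)\Big).$$

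## 6 Lower Bounds

**Theorem 6.1.** Let $M\ge16$, $\ell=\lceil\log_2M\rceil$, $H\ge4\ell$, $N\ge SA$ and $k=\lfloor\ln N/\ln(SA)\rfloor$. Fix $T$ and $p\in[0,1/M]$. In each case below there is a finite family of $p$-reachable CMDPs on which the worst-case expected regret of every algorithm is at least an absolute constant times the stated quantity.

**(a)** Known context-independent dynamics and $|\mathcal G|\le N$:
$$\ell^{-2}\min\Big\{(\psi+1/M)HT,\ \sqrt{(HS+\psi S^2)ATk}\Big\}.$$

**(b)** Known rewards, one context and unknown dynamics:
$$\min\big\{\kappa HT,\ H\sqrt{SAT}\big\}.$$

**(c)** Known rewards, $|\mathcal P|\le N$ and $p\le1/(2M)$:
$$\min\big\{HT,\ H\sqrt{WATk}\big\}.$$

*Proof idea.* Certain states have a safe action and several actions that are slightly worse than it, except at rare hidden places where they are slightly better. We choose the difference so that searching costs at least as much as it finds. The regret is then at least what an informed policy gains by steering to the hidden places.

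Steering conflicts with reachability, because a state that a policy can avoid must be refilled from elsewhere. In (a), the slack $\kappa$ pays for about $\kappa M$ decision states per layer. These direct mass about $\kappa$ to one of about $\min\{M,A\kappa M\}$ bins, which produces $\psi$. In (c), each node of a tree is refilled with mass $2p$ from states that must remember a good or bad outcome. This memory survives for trees with up to about $1/p$ nodes, which produces $W$.

## 7 Extension: Weaken the Reachability

**Reachability of one policy.** Take $w\equiv1$ and replace $\Lambda$ by $S$. The proof of Theorem 5.3 then uses only that the *uniform* policy visits every state with probability at least $p$ under the true dynamics. It needs neither equal widths nor reachability of the other members of $\mathcal P$. The resulting bound is
$$\widetilde O\Big(S\sqrt{AT\log(|\mathcal G|/\delta)}+H\sqrt{WAT\log(|\mathcal P|/\delta)}\Big).$$
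This covers the example of Levy and Mansour in which the first step gives each state mass at least $p$ and each action has a doubly stochastic matrix. That example need not satisfy minimum reachability. If one action fixes two states and another swaps them, a policy can empty either state.

**Counts must account for occupancy.** For unknown dynamics, the bonus of Levy and Mansour counts how often past policies prescribed an action, whether or not the state was visited. Their Section 7 sketches a $T^{3/4}$ bound for this bonus without reachability, by smoothing the estimated dynamics. The following example shows that the sketch fails without further changes.

Let $H=2$, and let action $a_i$ lead from $s_0$ to $s_i$ for $i=1,2$. Give reward one only at $(s_2,a_1)$, and take $\mathcal G=\{0,\mathbb I[a=a_1]\}$. Break regression ties toward $0$ and planning ties toward $a_1$. All three states then keep identical counts, whatever the estimated dynamics. The algorithm alternates between the two constant policies forever, and its regret is $T$.

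## 8 Discussion

**Tightness of our bounds.** The minimax regret below is the best worst-case expected regret over realizable $p$-reachable CMDPs, for the worst classes of size at most $N$.

**Corollary 8.1.** Let $M\ge16$, $H\ge4\lceil\log_2M\rceil$, $N\ge SA$ and $T\ge S^3A\ln N$. The minimax regret is:

- $\widetilde\Theta(\mathsf R)$ for known dynamics, for every $p\in[0,1/M]$;
- $\widetilde\Theta(\mathsf R+H\sqrt{SAT})$ for unknown context-independent dynamics, if $0<p<1/M$ and also $T\ge SA(p^{-4}+\kappa^{-2})$;
- $\widetilde\Theta(\mathsf R+H\sqrt{WAT\log N})$ for unknown context-dependent dynamics, for every $p\in[0,1/M]$.

*Proof.* Use the upper bounds with $\delta=1/T$. For the stated $T$, each relevant minimum in Theorem 6.1 equals its second term up to a constant. Part (a) applies in all three settings. Part (c) is unnecessary when $p>1/(2M)$, because then $H^2W\le2H^2M\le4HS$. ∎

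For $p\le1/(2M)$ the theorems give more. After taking the minimum with $HT$, Theorems 3.5 and 5.3 are tight for every $T$, and separately in $|\mathcal G|,|\mathcal P|\ge SA$.

**Open questions.** We have not determined the regret when $p>1/(2M)$ and $\log|\mathcal P|\gg\log|\mathcal G|$. The logarithmic factors and the additive term in Theorem 4.1 may also be improvable.

## Appendix A Known Dynamics

By Azuma's inequality, with probability at least $1-\delta/8$,
$$\mathrm{Regret}_T\le\sum_t\mathbb E_c\,\mathrm{reg}_t(c)+H\sqrt{2T\ln(8/\delta)}.$$
The last term is $O(\mathsf R_\delta)$, so in every setting it suffices to bound the sum.

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**Proof of Lemma 3.1.** It suffices to show $\sum_{s\in S_h}\mu(s)\le3(1+\psi M)$ for each inner layer.

The other $M-1$ states of a layer hold mass at least $p$ each, so $\mu(s)\le p+\kappa$. The sum is therefore at most $1+M\kappa$. This settles the cases $A\kappa\ge1$ and $M\kappa\le1$.

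Otherwise $\kappa<1/2$, so $p>1/(2M)$. Let $q^{\rm unif}$ be the occupancy of the uniform policy. Every policy and pair satisfy
$$q^\pi(s,a)\le R\,q^{\rm unif}(s,a),\qquad R=A(1+\kappa/p)\le3AM\kappa.$$
Fix $z\in S_h$. For $s$ in a layer at most $h$, let $m_z(s)$ be the *least* probability, over policies, of reaching $z$ from $s$. Then $Pm_z(s,a)-m_z(s)\ge0$ in the layers before $h$. Telescoping over those layers gives
$$q^\pi(z)-m_z(s_0)=\sum_{s,a} q^\pi(s,a)\big(Pm_z(s,a)-m_z(s)\big)\le R\big(q^{\rm unif}(z)-m_z(s_0)\big).$$
Maximize over $\pi$ and sum over $z$. Since $1-\kappa\le\sum_zm_z(s_0)\le1$, we obtain
$$\sum_z\mu(z)\le1+R\kappa\le1+3\psi M.\qquad∎$$

**Proof of Lemma 3.2.** Let $|U|\le H$ and $U(s_H)=0$. Applying (1) to $U^2$ gives
$$\langle q^\pi,\mathrm{Var}_P(U)\rangle=\langle q^\pi,U^2-(PU)^2\rangle-U(s_0)^2\le2H\langle q^\pi,|U-PU|\rangle.\tag{5}$$
For $U=V^\star$ we have $U-PU\ge0$. By (1), the right side is then $2HV^\star(s_0)\le2H^2$.

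The uniform policy has $q^{\rm unif}(s,a)\ge p/A$, so $\sum\sigma^2\le2H^2A/p$. Trivially also $\sum\sigma^2\le H^2SA$. ∎

**Proof of Lemma 3.3.** Let $U=\hat V-V^\star$, $g=U-PU$ and $\epsilon=\hat Q-f-P\hat V$. In layer $h$ we have $\epsilon=\min\{\rho,\ H-h-f-P\hat V\}$, and the second entry lies in $[0,H]$. Hence
$$-x-\frac{u^2}{8H}\le\epsilon\le y+\frac{u^2}{8H}.$$
The Bellman equation for $V^\star$ gives $g\le\epsilon$ at the actions of $\pi_t$, and $g\ge\epsilon$ at the actions of $\pi^\star$.

Put $X=\langle q^\star,x+u^2/(8H)\rangle$ and $Y=\langle q_t,y+u^2/(8H)\rangle$. By (1),
$$\mathrm{reg}_t(c)=-\langle q^\star,g\rangle+\langle q_t,\epsilon\rangle\le X+Y.$$
Since $|g|=g+2g_-=2g_+-g$, identity (1) also gives
$$\langle q^\star,|g|\rangle\le U(s_0)+2X,\qquad\langle q_t,|g|\rangle\le2Y-U(s_0).$$
Adding these and using (5) yields $\langle q^\star+q_t,u^2\rangle\le4H(X+Y)$. Therefore
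$$X+Y\le\langle q^\star,x\rangle+\langle q_t,y\rangle+(X+Y)/2.\qquad∎$$

**Proof of Lemma 3.4.** *Regression.* Least squares over $\mathcal G^S$ separates over states. Fix $s$ and $g\in\mathcal G$. Let $Z_i$ be the squared loss of $g$ minus that of $f_\star$ at state $s$ in round $i$, with $Z_i=0$ if $s$ is not visited.

Condition on a visit, the context and the action, and put $\gamma=g-f_\star$. Hoeffding's lemma gives
$$\mathbb E\exp(-Z_i)\le\exp(-\gamma^2/2)\le1-\gamma^2/3.$$
So the process $\exp\big(\sum_{i<t}[\frac13\mathbb E_c\sum_aq_i(s,a)\gamma^2-Z_i]\big)$ is a supermartingale. The least squares solution has $\sum_{i<t}Z_i\le0$. By Ville's inequality and a union bound over $(s,g)$, with probability at least $1-\delta/8$,
$$\mathbb E_c\langle n,e^2\rangle\le L\quad\text{for all }t.$$

*Potential.* Fix a context and a pair. If $q_t\le\lambda$ for all $t$, then
$$\sum_tq_t\min\Big\{1,\frac{\lambda}{n_t}\Big\}\le2\lambda\sum_t\frac{q_t}{\lambda+n_t}\le4\lambda\sum_t\ln\frac{\lambda+n_{t+1}}{\lambda+n_t}\le4\lambda\ln(1+T).\tag{6}$$

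*Summation.* Consider a pair with $n/2\le\hat n\le2n$. If $b=1$, then $(e-b)_+=0$. Otherwise $w(e-b)\le\hat ne^2/(4\beta)$ by AM–GM. In both cases,
$$q^\star(e-b)_+\le\frac{ne^2}{2\beta}+(q^\star-w)_+.$$
AM–GM and $q_t\le\mu$ also give $q_te\le ne^2/(4\beta)+q_t\min\{1,\beta\mu/n\}$. With $\lambda(s)=2\beta(\mu(s)+w(s))$, we conclude that
$$\mathcal E_t(c)\le\langle n,e^2\rangle/\beta+\xi(c)+2\langle q_t,\min\{1,\lambda/n\}\rangle.$$
We have $\lambda\ge q_t$ because $\beta\ge1$, and $\sum_s\lambda(s)\le10\beta\Lambda$ by Lemma 3.1. By (6), the total is at most
$$TL/\beta+T\,\mathbb E_c\xi(c)+80\beta A\Lambda\ln(1+T).$$
The choice of $\beta$ finishes the proof. ∎

**Proof of Theorem 3.5.** Here $\hat n=n$, $\xi=0$ and $-(e-b)_+\le\rho\le e+b$. Lemma 3.3 gives $\mathrm{reg}_t\le2\mathcal E_t$. Apply Lemmas 3.1 and 3.4. ∎

## Appendix B Unknown and Context-Independent Dynamics

**Proof of Theorem 4.1.** Put $\bar n_t=\mathbb E_c\,n_t$ and $\zeta=M\iota/v_t$. Each of the following holds with probability at least $1-\delta/8$, simultaneously for all rounds and pairs.

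1. $v_t\ge\bar n_t/2-\iota$.
2. $D^2(s,a)\le\zeta$.
3. Outside a set of contexts of probability at most $1/T$, we have $|(\hat P_t-P)V^\star|\le\sigma\sqrt{\iota/v_t}+H\iota/v_t$.

For the first, apply Ville's inequality to $\exp(\bar n_t/2-v_t)$.

For the other two, draw the successive next states of each pair in advance, and take a union bound over pairs and sample sizes $v\le T$. The second then follows from $\Pr[\mathrm{KL}(\hat P\|P)>z]\le(v+1)^M\exp(-vz)$ (Cover and Thomas 2006, Theorem 11.2.1). By Bernstein's inequality, the third fails for a fixed context with probability at most $\delta/(8T)$. Markov's inequality then bounds the $\mathcal D$-measure of the failing contexts.

*Occupancies.* For $t>t_0$ we have $\bar n_t\ge t_0p/A\ge4\iota$, so $v_t\ge\bar n_t/4\ge32HM\iota/p$. By (4), every policy has $D^2(\pi)\le p/32$. By (3),
$$\big|\sqrt{\hat q(s)}-\sqrt{q(s)}\big|\le\sqrt p/4\le\sqrt{q(s)}/4,$$
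so $q/2\le\hat q\le2q$. Consequently $n/2\le\hat n\le2n$ everywhere and $\mu\le w\le4\mu$. Lemma 3.4 applies with $\xi=0$.

*One-step errors.* By (2),
$$|\hat\sigma-\sigma|\le u+\sqrt2HD,\qquad|(\hat P_t-P)(\hat V-V^\star)|\le2\sqrt2uD+4HD^2.$$
For a context outside the exceptional set, it follows that
$$|(\hat P_t-P)\hat V|+|\hat\sigma-\sigma|\sqrt{\iota/v_t}\le\sigma\sqrt{\iota/v_t}+4u\sqrt\zeta+7H\zeta\le\sigma\sqrt{\iota/v_t}+\frac{u^2}{8H}+39H\zeta.$$
So Lemma 3.3 applies with
$$x=(e-b)_+,\qquad y=e+b+2\sigma\sqrt{\iota/v_t}+78H\zeta.$$

*Summation.* Applying (6) to $\mathbb E_cq_t$ with $\lambda=1$ gives
$$\sum_{t>t_0}\mathbb E_c\langle q_t,1/v_t\rangle\le16SA\ln(1+T).$$
By Cauchy–Schwarz and Lemma 3.2, the $\sigma$ terms sum to $\widetilde O(H\sqrt{SAT})$. The $\zeta$ terms sum to $\widetilde O(HMSA)$. Exceptional contexts cost at most $H$, and initialization costs at most $Ht_0$. Since $M\le1/p$, the last three contributions are $\widetilde O(HSA/p^2)$. ∎

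## Appendix C Unknown and Context-Dependent Dynamics

**Proof of Lemma 5.1.** Fix $P'\in\mathcal P$. Let $\Gamma_i$ be the likelihood ratio of the transitions of round $i$ under $P'$ and $P_\star$. Given the history,
$$\mathbb E\sqrt{\Gamma_i}=1-\mathbb E_cD^2(\pi_i^c),$$
where the distance compares $P'$ with $P_\star$. Thus $\prod_{i<t}\sqrt{\Gamma_i}\exp(\mathbb E_cD^2(\pi_i^c))$ is a supermartingale. Apply Ville's inequality with a union bound over $\mathcal P$. The maximum likelihood estimate has $\prod_{i<t}\Gamma_i\ge1$, which gives the claim. ∎

**Proof of Lemma 5.2.** Let $B=B_t(c)$, and let $\tilde n$ be the sum of the occupancies $\tilde q$ of the past policies. Summing (4) over these policies, and using Cauchy–Schwarz for the last relation, gives
$$\langle\tilde n,D^2\rangle=B,\qquad n+\hat n-2\tilde n\le2B,\qquad\tilde n\le\sqrt{n\hat n}.$$
Hence $|\sqrt n-\sqrt{\hat n}|\le\sqrt{2B}\le\sqrt\tau/4$.

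If $\hat n<\tau$, this gives $n<2\tau$. If $\hat n\ge\tau$, it gives $\frac9{16}\hat n\le n\le\frac{25}{16}\hat n$, and so
$$\tilde n\ge\frac{n+\hat n}2-B\ge\frac{25}{32}\hat n-\frac1{32}\hat n=\frac34\hat n.$$
Substitute this into $\langle\tilde n,D^2\rangle=B$. ∎

**Proof of Theorem 5.3.** If $\tau<1$, the trivial bound $HT$ suffices. Assume $\tau\ge1$. Initialization costs at most $Ht_0\le3HAW\tau$, so we may also assume $t_0<T$.

When $p\ge1/S$, initialization ensures $n\ge2\tau$ everywhere. In that case Lemma 5.2 shows that all pairs are explored whenever $B_t(c)\le\tau/32$.

*The weights.* If $p<1/S$, then $\psi\ge1/2$. Hence $\sum_sw(s)\le\Lambda$ and $\xi=0$.

If $p\ge1/S$, Lemma 3.1 gives $\sum_sw^c(s)\le2\Lambda$. Let $\hat q^\star$ be the occupancy of $\pi^\star$ under $\hat P_{t_0+1}$. We have $w\ge2\hat q^\star$ and $q^\star\le2\hat q^\star+2(\sqrt{q^\star}-\sqrt{\hat q^\star})^2$. Data processing in each layer, followed by (4), gives
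$$\xi(c)\le4HD^2(\pi^\star)\le4H\sum_{s,a}D^2(s,a).$$
If $B_{t_0+1}(c)\le\tau/32$, Lemma 5.2 bounds this by $6HB_{t_0+1}(c)/\tau$. Otherwise $\xi(c)\le H\le32HB_{t_0+1}(c)/\tau$. By Lemma 5.1,
$$\mathbb E_c\,\xi(c)\le32HL'/\tau.$$

*One-step errors.* Suppose $B_t(c)\le\tau/32$. On an explored pair we have $\eta\le1/(48H)$. Then (2) gives
$$|(\hat P_t-P)\hat V|\le2\sqrt2\hat\sigma D+2HD^2\le\eta\hat\sigma^2+3D^2/\eta.$$
Since $\hat\sigma\le\sigma+u+\sqrt2HD$, we also have
$$2\eta\hat\sigma^2\le6\eta\sigma^2+6\eta u^2+12\eta H^2D^2\le6\eta\sigma^2+\frac{u^2}{8H}+\frac{D^2}\eta.$$
So on explored pairs, the hypothesis of Lemma 3.3 holds with
$$x=(e-b)_++3D^2/\eta,\qquad y=e+b+6\eta\sigma^2+4D^2/\eta.$$
On the other pairs $\rho\ge0$, and it holds with $x=0$ and $y=H$.

By Lemma 5.2, the sum of $D^2/\eta$ over explored pairs is at most $64HB_t(c)/\tau$. The same lemma gives $\min\{1,\tau/\hat n\}\le\min\{1,2\tau/n\}$ at every pair. Therefore
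$$\mathrm{reg}_t(c)\le2\mathcal E_t(c)+\frac{896HB_t(c)}\tau+\Big\langle q_t,\Big(\frac{\sigma^2}{4H}+2H\,\mathbb I[p<1/S]\Big)\min\Big\{1,\frac{2\tau}n\Big\}\Big\rangle.$$
This also holds when $B_t(c)>\tau/32$, because the middle term then exceeds $H$.

*Summation.* The function $\sigma$ does not depend on $t$. By (6) with $\lambda=2\tau$ and Lemma 3.2, the last term sums to at most $20HAW\tau\ln(1+T)$ in each context. With Lemmas 3.4 and 5.1, the total is
$$O\big(\mathsf R_\delta+HTL'/\tau+HAW\tau\ln(1+T)\big).$$
The choice of $\tau$ proves the theorem. ∎

## Appendix D Lower Bounds

### D.1 A Common Lemma

Let the contexts be uniform on $d$ points. Start from a *base* CMDP in which all policies have the same value function $V_0^c$. Designate some triples $x=(c,s,a)$ as *probes*, and partition the probes into *blocks* of size $m$.

Each probe has two laws $\nu_x^+$ and $\nu_x^-$ for the reward and next state. They satisfy, for some $\theta_x\ge0$,
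$$\mathbb E_{\nu_x^\pm}[r+V_0^c(s')]=V_0^c(s)\pm\theta_x,\qquad\mathrm{KL}(\nu_x^-\|\nu_x^+)\le\varepsilon.$$

Draw a set $\omega$ of *marked* probes as follows. Independently in each block, mark one uniformly chosen probe with probability $1/4$, and otherwise mark none. Instance $\omega$ uses $\nu_x^+$ at marked probes, $\nu_x^-$ at the other probes, and the base CMDP elsewhere. By (1), a policy has value
$$V^\pi_\omega(c)=V_0^c(s_0)+\sum_{\text{probes }x\text{ of }c}q_\omega^\pi(x)\,\theta_x\,\big(2\,\mathbb I[x\in\omega]-1\big).\tag{7}$$

**Lemma D.1.** Suppose that $q^\pi_\omega(x)\le\bar\mu$ for all $\pi$, $\omega$ and probes $x$, and that $2\varepsilon\bar\mu T\le md$. Then every algorithm has
$$\mathbb E\,\mathrm{Regret}_T\ge T\,\mathbb E_{\omega,c}\big[V^\star_\omega(c)-V_0^c(s_0)\big].$$

*Proof.* We may assume that the algorithm is deterministic. Fix a probe $x=(c,s,a)$ and condition on the marks in the other blocks. Let $\mathbb P_0$ be the law of the history when the block of $x$ has no mark, and $\mathbb P_1$ its law when $x$ is marked.

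These two instances differ only at $x$. Since the MDP is layered, every policy has the same occupancy of $x$ in both. Hence
$$X=\frac1d\sum_tq^{\pi_t^c}(x)$$
is the same function of the history in both. It lies in $[0,\bar\mu T/d]$, and its mean is the expected number of visits to $x$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\varepsilon\,\mathbb E_0X$. By (3),
$$\mathbb E_1X\le2\mathbb E_0X+\frac{4\bar\mu T}dD^2(\mathbb P_0,\mathbb P_1)\le\Big(2+\frac{2\varepsilon\bar\mu T}d\Big)\mathbb E_0X\le3m\,\mathbb E_0X.$$
Now sum (7) over the rounds. Instances that mark another probe of the block give $x$ a nonpositive term. So the expected contribution of $x$ is at most
$$\theta_x\Big(\frac1{4m}\mathbb E_1X-\frac34\mathbb E_0X\Big)\le0.$$
The algorithm's expected total value is therefore at most $T\,\mathbb E_cV_0^c(s_0)$. ∎

Below, the action $a_1$ is never a probe, and layer $H-1$ always leads to $s_H$. We identify each inner layer with the set of positions $[M]$. For $\Delta\le1/4$, bounding KL by $\chi^2$ gives
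$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\Delta)\,\|\,\mathrm{Ber}(\tfrac12+\Delta)\big)\le22\Delta^2.$$

### D.2 Proof of Theorem 6.1(a)

**Claim D.2.** There are $p$-reachable dynamics, a set $Z$ of at least $M/4$ positions, and a number $\alpha\ge(\psi+1/M)/(128\ell^2)$ with the following properties.

1. Actions at positions in $Z$ do not affect the transitions.
2. Every policy visits each state with position in $Z$ with probability at most $7\alpha$.
3. Given one position of $Z$ in each inner layer $h>\ell$, some policy visits each of these states with probability at least $\alpha$.

*Proof.* If $\psi M<64\ell^2$, take uniform transitions, $Z=[M]$ and $\alpha=1/M$.

Otherwise put $\gamma=\kappa/(4\ell)$, so that $\gamma M\ge16\ell$. Let $n$ be the largest power of two not exceeding $\gamma M$. Arrange $2n-1$ *control* positions as a complete binary tree, which has at most $\ell$ levels.

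Give each of the $n$ bottom nodes $\min\{A,\lfloor M/(2n)\rfloor\}$ children, called *bins*. The number $K$ of bins satisfies
$$\frac{M\min\{1,A\kappa\}}{8\ell}\le K\le\frac M2.$$
The bins are disjoint sets of $J=\lfloor M/(2K)\rfloor$ non-control positions each. Let $Z$ be their union, so that $M/4\le|Z|\le M/2$.

At a control position, the action selects a child in the next layer, and every child is selected by some action. Selecting a bin leads to a uniform position in it. From $s_0$ and from every non-control position, the next position is drawn from
$$\nu=(1-\gamma)\,\mathrm{Unif}[M]+\gamma\,\delta_{\rm root}.$$

A trajectory is at a control position only if one of its last $\ell$ steps was a draw from $\nu$ that landed on a control position. Under any policy, this has probability at most $\ell(\gamma+2n/M)\le3\kappa/4$. Hence every state receives mass at least
$$(1-3\kappa/4)(1-\gamma)/M\ge(1-\kappa)/M=p.$$
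For the same reason, the root receives mass at least $\gamma/4$ in every inner layer.

Put $\alpha=\gamma/(4J)$. Then $\alpha\ge\gamma K/(2M)\ge\psi/(64\ell^2)\ge1/M$, which gives the stated bound on $\alpha$.

Paths from the root to bins in different layers use disjoint control states, so one policy can follow all of them. This proves property 3. For property 2, trace a visit back to the last draw from $\nu$. Its probability is at most $1/M+(\gamma+\ell/M)/J\le7\alpha$. ∎

Use these dynamics in every context, with base rewards $1/2$. Let $z=|Z|$, and take the contexts to be $[k]\times[z]$. For each $j\in[k]$, and each state $s$ with position in $Z$ in a layer $h>\ell$, form the block
$$\{((j,i),s,a):\ i\in[z],\ a\ne a_1\}.$$
Thus $d=kz$ and $m=z(A-1)$. The laws $\nu^\pm$ keep the transition and draw an independent reward from $\mathrm{Ber}(\frac12\pm\Delta)$, so $\theta_x=\Delta$.

The reward function of a state is either constant or determined by $k$ choices, each among $m+1$ options. One class of size $1+(m+1)^k\le(SA)^k\le N$ therefore contains all of them.

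Lemma D.1 applies with $\varepsilon=22\Delta^2$, $\bar\mu=7\alpha$ and
$$\Delta=\min\Big\{\frac14,\sqrt{\frac{md}{308\,\alpha T}}\Big\}.$$
For a given context and inner layer $h>\ell$, a marked probe exists with probability $1-(1-\frac1{4z})^z\ge\frac15$. There are at least $H/2$ such layers.

An informed policy steers to one marked probe in each layer that has one, and plays $a_1$ at all other states with position in $Z$. By (7), it gains at least $\alpha\Delta H/10$ on average. The regret is thus
$$\Omega\big(\min\{\alpha HT,\ HM\sqrt{\alpha ATk}\}\big).$$
Finally, $H^2M^2(\psi+1/M)\ge\psi S^2+HS$. ∎

### D.3 Proof of Theorem 6.1(b)

Let $\chi:[M]\to\{-1,0,1\}$ take each of the values $\pm1$ exactly $\lfloor M/2\rfloor$ times. Positions with $\chi=1$ pay one, and all other states pay zero.

In the base MDP, $s_0$ leads to a uniform position. Afterwards the position is kept with probability $1-1/H$, and is otherwise redrawn uniformly.

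Each state in layers $1,\dots,\lfloor H/2\rfloor$ gives one block, consisting of its $m=A-1$ actions other than $a_1$. Under $\nu^\pm$, the redraw has law $(1\pm\Delta\chi)/M$, where
$$\Delta=\min\Big\{\frac\kappa2,\sqrt{\frac{mHM}{32T}}\Big\}.$$

By induction on the layer, the occupancy of every inner state lies in $[(1-\Delta)/M,(1+\Delta)/M]$. So all instances are $p$-reachable, and we may take $\bar\mu=2/M$. Convexity of KL and the $\chi^2$ bound give $\varepsilon=8\Delta^2/H$. Lemma D.1 therefore applies with $d=1$.

For $h\le H/2$, the base values of positions with $\chi=1$ and $\chi=-1$ in layer $h+1$ differ by
$$\sum_{j=0}^{H-2-h}(1-1/H)^j\ge\frac{H-1-h}3\ge\frac H8.$$
Hence $\theta_x\ge\frac\Delta H\cdot\frac13\cdot\frac H8=\frac{\Delta}{24}$.

The policy that plays every marked action, and $a_1$ elsewhere, gains on average at least
$$\lfloor H/2\rfloor M\cdot\frac14\cdot\frac1{2M}\cdot\frac\Delta{24}.$$
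The regret is $\Omega(HT\Delta)$, as claimed. ∎

### D.4 Proof of Theorem 6.1(c)

*The tree.* Let $h_1=\lfloor H/2\rfloor$ and $z=\lfloor W/32\rfloor$, so that $1\le z\le HM/32$. We need a full binary tree with $z$ leaves, at most $h_1$ levels, and at most $M/2$ nodes per level.

To build one, let $n$ be the largest power of two not exceeding $M/2$. Give level $j=0,\dots,h_1-1$ exactly $\min\{2^j,n\}$ nodes. At least $H/4$ levels then have at least $n/2\ge M/8$ leaves each. Now delete pairs of sibling leaves until exactly $z$ leaves remain.

Place level $j$ in layer $j+1$. In every inner layer, color the states outside the tree *good* or *bad*, as evenly as possible.

*The base MDP.* Moving to a color means moving to a uniform state of that color in the next layer.

- From $s_0$, move to the root with probability $1/8$, and to each color with probability $7/16$.
- At an internal node, $a_1$ selects the left child and the other actions select the right child.
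- From a leaf, move to each color with probability $1/2$.
- From a colored state, move to each tree node of the next layer with probability $2p$. Otherwise move to the same color.

Good states in layers after $h_1$ pay one, and all other states pay zero. There are $H'=H-1-h_1\ge H/4$ paying layers. By backward induction from layer $h_1+1$, the good and bad values in each of the layers $1,\dots,h_1+1$ sum to $H'$, and every tree node has value $H'/2$. So all policies have the same value function.

*The instances.* Take $d=k$ contexts. Each context has one block, consisting of the $m=z(A-1)$ pairs of a leaf and an action other than $a_1$. Under $\nu^\pm$, the leaf moves to the good color with probability $\frac12\pm\Delta$, and otherwise to the bad color. Here
$$\Delta=\min\Big\{\frac14,\sqrt{\frac{mk}{44T}}\Big\}.$$
The class $\mathcal P$ of all these dynamics has size $(m+1)^k\le N$.

*Reachability.* The tree has fewer than $2z$ nodes. So a colored trajectory ever enters it with probability at most $4pz\le1/8$. In every instance and under every policy, each color therefore has mass at least $\frac7{16}\cdot\frac78=\frac{49}{128}$ in each inner layer.

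That mass is spread evenly over at most $(M+1)/2$ states, which gives each of them at least $1/(2M)\ge p$. Each non-root tree node receives mass at least $2p\cdot\frac{49}{64}\ge p$. The root receives $1/8\ge p$.

*Regret.* The same entry bound shows that the good and bad base values differ by at least $7H'/8\ge H/5$ in layers up to $h_1+1$. Hence $\theta_x\ge\Delta H/5$.

Lemma D.1 applies with $\varepsilon=22\Delta^2$ and $\bar\mu=1$. A context has a marked probe with probability $1/4$. An informed policy reaches that probe with probability at least $1/8$, and plays $a_1$ at the other leaves. The regret is therefore at least
$$\frac{T\Delta H}{160}=\Omega\big(\min\{HT,\ H\sqrt{WATk}\}\big).\qquad∎$$
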